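# A Short Proof of Exponential Convergence for Guiding Vector Fields with Prescribed Physical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract—**Xiao *et al.* recently introduced a guiding vector field with prescribed physical speed (PPS). Their main theorem states that its integral curves exist for all positive times and that the path and speed errors decay exponentially. Its proof treats path convergence, existence, and speed regulation by three separate arguments. We keep their Lyapunov function and obtain all three conclusions from one decay estimate. The key is to track the speed of the guiding point together with that of the robot, which makes global existence a by-product of speed regulation. We assume a $C^2$ path whose derivative is bounded away from zero and a bounded $C^1$ PPS, so the theorem is proved at full strength. The resulting exponent is the smallest feedback gain, which is optimal in dimension at least two. The same estimate also shortens the analysis of their saturated acceleration controller. Under their derivative bounds and their sign condition during saturation, it gives exponential convergence with constants that depend on the initial condition.

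## I. Introduction

In path following, a robot must reach a given curve and then travel along it, with no timetable attached to the curve. A *guiding vector field (GVF)* encodes both tasks in one autonomous differential equation [1], [2]. For closed or self-intersecting curves, a conventional GVF cannot guide every initial position to the path. The singularity-free GVF (SF-GVF) of [3] removes this obstruction by making the path parameter a state. The speed of the resulting motion, however, is inherited from the parameterization. Xiao *et al.* [4] rescaled the field so that this speed can be prescribed. Their main result [4, Theorem 1] gives global existence of solutions and global exponential decay of the path and speed errors.

The tools behind such results have a longer history. Feeding the gradient of a Lyapunov function back into the path parameter goes back at least to the maneuvering designs of [5], [6]. Exponential convergence for the original SF-GVF is studied in [3] and, for differentially flat systems, in [7]. The analysis closest to ours, apart from [4], is that of Yin *et al.* [8, Proposition 2], which treats the original SF-GVF with a disturbance. It uses the inequality $\boldsymbol K^2\succeq k_{\min}\boldsymbol K$ for the gain matrix, and it excludes finite escape by an integral bound and the Cauchy–Schwarz inequality. In [9], a different field is designed for formations so that the path parameter drops out of the error dynamics. This cancellation does not occur for the field of [4].

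To our knowledge, the only proof of [4, Theorem 1] is the original one. That proof is elementary, but it does more work than is needed. It passes from the Lyapunov function to the Euclidean norm and back, which costs a condition number in the exponent. It then rules out escape of the virtual and physical coordinates in turn, and finally makes another estimate for the speed.

**Contributions:** We show that one estimate on the feedback vector suffices. 1) For a $C^2$ path with derivative bounded away from zero and a bounded $C^1$ PPS, we prove [4, Theorem 1] in a few lines, with existence read off from the speed estimate. 2) The exponent improves from $k_{\min}^2/k_{\max}$ to $k_{\min}$, which is optimal in dimension at least two. 3) Under the hypotheses of [4, Theorem 2], including its sign condition, we shorten the second-order analysis and obtain exponential decay of the path and speed errors, with constants depending on the initial condition. The Lyapunov function is that of [3], [4], and the gain inequality appears in [8]. We claim neither as new.

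## II. Preliminaries

Let $\boldsymbol f:\mathbb R\to\mathbb R^n$ parameterize the desired path, and let $v_d:\mathbb R\to\mathbb R$ be the PPS. The state $\boldsymbol\xi=(\boldsymbol x,w)\in\mathbb R^{n+1}$ consists of the robot position and the path parameter. We call $\boldsymbol f(w)$ the *guiding point* and $\boldsymbol\phi=\boldsymbol x-\boldsymbol f(w)$ the *path error*. Fix $\boldsymbol K=\operatorname{diag}(k_1,\dots,k_n)$ with all $k_i>0$, and write $\lambda=\min_i k_i$ and $\Lambda=\max_i k_i$.

**Assumption 1.** One has $\boldsymbol f\in C^2$ and $v_d\in C^1$. There are constants $\gamma_1,v_+>0$ such that $\|\boldsymbol f'(w)\|\ge\gamma_1$ and $0\le v_d(w)\le v_+$ for all $w$.

The statement in [4] also assumes bounds on $\|\boldsymbol f'\|$, $\|\boldsymbol f''\|$, and $|v_d'|$ from above. Neither proof of the main theorem uses them.

Define the unit tangent and the feedback vector by
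$$
\boldsymbol T=\frac{\boldsymbol f'(w)}{\|\boldsymbol f'(w)\|},\qquad \boldsymbol u=\boldsymbol K\boldsymbol\phi .
$$
The field of [4, Eq. (7)] generates the system
$$
\dot{\boldsymbol x}=\widetilde{\boldsymbol\chi}_p:=v_d\boldsymbol T-\boldsymbol u,\qquad
\dot w=\widetilde\chi_w:=\frac{v_d+\boldsymbol T^\top\boldsymbol u}{\|\boldsymbol f'(w)\|}. \tag{1}
$$
Its right-hand side is $C^1$, because $\boldsymbol f'$ is $C^1$ and never vanishes.

We use one textbook fact [10, Ch. II]. A continuous vector field on $\mathbb R^m$ has a maximal solution through each point, and this solution is unique if the field is $C^1$. If its forward interval of existence $[0,t_*)$ is finite, then the solution is unbounded there. In particular, *a maximal solution with bounded derivative exists for all $t\ge0$.*

This last statement is about speeds, as is the PPS objective. It suggests the following question.

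**Question:** Can the estimate that regulates the speed also deliver global existence?

## III. Convergence of the Guiding Vector Field with Prescribed Physical Speed

In this section, we answer the question by treating the robot and the guiding point alike. Let $s(w)=\int_0^w\|\boldsymbol f'(\theta)\|\,d\theta$ be the arc length. Then $\dot s=\|\boldsymbol f'(w)\|\dot w$ is the signed speed of the guiding point, and its velocity is $\dot s\,\boldsymbol T$. System (1) reads
$$
\dot{\boldsymbol x}=v_d\boldsymbol T-\boldsymbol u,\qquad \dot s=v_d+\boldsymbol T^\top\boldsymbol u. \tag{2}
$$
Thus both points perform the prescribed motion, up to a correction of size at most $\|\boldsymbol u\|$.

**Theorem 1.** *Under Assumption 1, for every $\boldsymbol\xi(0)\in\mathbb R^{n+1}$ the solution of (1) exists for all $t\ge0$ and satisfies*
$$
\|\boldsymbol\phi(t)\|\le\sqrt{\Lambda/\lambda}\;e^{-\lambda t}\|\boldsymbol\phi(0)\|, \tag{3}
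$$
$$
\max\Big\{\big|\|\dot{\boldsymbol x}(t)\|-v_d(w(t))\big|,\ \big|\dot s(t)-v_d(w(t))\big|\Big\}\le\Lambda e^{-\lambda t}\|\boldsymbol\phi(0)\|. \tag{4}
$$

*Proof:* We work on the maximal interval of existence. Let $V=\sum_i k_i\phi_i^2$. Term by term, $\lambda V\le\|\boldsymbol u\|^2\le\Lambda V$. By (2),
$$
\dot V=2\boldsymbol u^\top(\dot{\boldsymbol x}-\dot s\,\boldsymbol T)=-2\|\boldsymbol u\|^2-2(\boldsymbol T^\top\boldsymbol u)^2\le-2\lambda V. \tag{5}
$$
Hence $e^{2\lambda t}V$ is nonincreasing, and $V(t)\le\Lambda e^{-2\lambda t}\|\boldsymbol\phi(0)\|^2$. This gives (3), since $\lambda\|\boldsymbol\phi\|^2\le V$. It also gives (4), since by (2) both speeds are within $\|\boldsymbol u\|\le\sqrt{\Lambda V}$ of $v_d$. By (4) and Assumption 1, $\dot{\boldsymbol x}$ and $\dot w=\dot s/\|\boldsymbol f'\|$ are bounded, so the solution exists for all $t\ge0$. $\square$

*Remark 1.* Theorem 1 contains every assertion of [4, Theorem 1]. The proof in [4] gives the prefactor in (3) with the exponent $\lambda^2/\Lambda\le\lambda$. For the speed error, it gives that same exponent with the prefactor $\Lambda\sqrt{\Lambda/\lambda}\ge\Lambda$. Shortening the proof therefore loses nothing in the constants. $\triangleleft$

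The constant $\gamma_1$ enters only in the last sentence of the proof. It can be replaced by a condition that does not depend on the parameterization.

**Corollary 1** (Paths of infinite length). *Theorem 1 remains true if the bound $\|\boldsymbol f'\|\ge\gamma_1$ is replaced by the conditions that $\boldsymbol f'$ never vanishes and $s(w)\to\pm\infty$ as $w\to\pm\infty$.*

*Proof:* The derivation of (3) and (4) is unchanged. By (4), $\boldsymbol x$ and $s$ remain bounded on bounded time intervals. So does $w$, because $w\mapsto s(w)$ is an increasing bijection of $\mathbb R$. Hence the maximal interval is infinite. $\square$

## IV. Convergence for Second-Order Kinematic Models

We now apply (5) to the saturated controller of [4, Sec. IV]. Here two of the remaining bounds of [4] are used.

**Assumption 2.** There are constants $\gamma_3$ and $L_v$ such that $\|\boldsymbol f''(w)\|\le\gamma_3$ and $|v_d'(w)|\le L_v$ for all $w$.

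Choose $\sup_w v_d(w)<v_s<\bar v$, and define
$$
\rho(y)=\begin{cases}y,&0\le y\le v_s,\\[2pt] v_s+(\bar v-v_s)\tanh\dfrac{y-v_s}{\bar v-v_s},&y>v_s.\end{cases}
$$
Set $\mu(y)=\rho(y)/y$, with $\mu(0)=1$, and $\boldsymbol S(\boldsymbol z)=\mu(\|\boldsymbol z\|)\boldsymbol z$. The map $\boldsymbol S$ is $C^1$. Its Jacobian is symmetric, with eigenvalue $\rho'$ in the radial direction and $\mu$ in the orthogonal directions, and both lie in $(0,1]$. Thus $\|D\boldsymbol S\|\le1$ and $\|\boldsymbol S\|<\bar v$.

The robot position is now denoted by $\boldsymbol p$, so that $\boldsymbol\phi=\boldsymbol p-\boldsymbol f(w)$. Abbreviate $\mu=\mu(\|\widetilde{\boldsymbol\chi}_p\|)$, and define
$$
\overline{\boldsymbol\chi}_p=\boldsymbol S(\widetilde{\boldsymbol\chi}_p),\qquad
\boldsymbol e_v=\boldsymbol v-\overline{\boldsymbol\chi}_p,\qquad
\boldsymbol g=\frac{\partial\overline{\boldsymbol\chi}_p}{\partial\boldsymbol p}\boldsymbol v+\frac{\partial\overline{\boldsymbol\chi}_p}{\partial w}\,\mu\widetilde\chi_w .
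$$
For constants $\bar a,k_v>0$, the closed loop of [4] is
$$
\dot{\boldsymbol p}=\boldsymbol v,\qquad
\dot{\boldsymbol v}=\alpha(\boldsymbol g-k_v\boldsymbol e_v),\qquad
\dot w=\mu\widetilde\chi_w, \tag{6}
$$
where $\alpha=\bar a/\max\{\bar a,\|\boldsymbol g-k_v\boldsymbol e_v\|\}$. The input is saturated exactly when $\alpha<1$, and $\boldsymbol g$ is the time derivative of $\overline{\boldsymbol\chi}_p$. The right-hand side of (6) is continuous. We do not need uniqueness of solutions.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Consider a maximal solution of (6) along which $\boldsymbol e_v^\top\boldsymbol g\ge0$ whenever the input is saturated. Then this solution exists for all $t\ge0$, and $\|\boldsymbol e_v\|$, $\|\boldsymbol\phi\|$, and $\big|\|\boldsymbol v\|-v_d(w)\big|$ decay exponentially. The constants may depend on the initial condition.*

*Proof:* *1) Velocity-tracking error:* This step follows [4]. The sign condition gives
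$$
\boldsymbol e_v^\top\dot{\boldsymbol e}_v=-\alpha k_v\|\boldsymbol e_v\|^2-(1-\alpha)\boldsymbol e_v^\top\boldsymbol g\le-\alpha k_v\|\boldsymbol e_v\|^2. \tag{7}
$$
Hence $\boldsymbol e_v$ is bounded, and so is $\boldsymbol v$. The speed
$$
\dot s=\mu(v_d+\boldsymbol T^\top\boldsymbol u)=2\mu v_d-\boldsymbol T^\top\overline{\boldsymbol\chi}_p
$$
is bounded too. Since $\|\dot{\boldsymbol v}\|\le\bar a$, all derivatives in (6) are bounded, and the solution exists for all $t\ge0$. By Assumption 2 and $\|\boldsymbol T'\|\le\gamma_3/\gamma_1$, the vector
$$
\boldsymbol g=D\boldsymbol S(\widetilde{\boldsymbol\chi}_p)\big[(v_d\boldsymbol T)'\dot w-\boldsymbol K(\boldsymbol v-\dot s\,\boldsymbol T)\big]
$$
is also bounded. Thus $\alpha k_v\ge\beta$ for some $\beta>0$, and (7) yields $\|\boldsymbol e_v(t)\|\le e^{-\beta t}\|\boldsymbol e_v(0)\|$.

*2) Path error:* We have $\dot{\boldsymbol\phi}=\boldsymbol e_v-\mu\big(\boldsymbol u+(\boldsymbol T^\top\boldsymbol u)\boldsymbol T\big)$. The computation in (5) therefore gives $\dot V\le-2\mu\lambda V+2\sqrt{\Lambda V}\|\boldsymbol e_v\|$. The function $r=\sqrt V$ is a norm of $\boldsymbol\phi$, so it is locally Lipschitz in time. With $b=\sqrt\Lambda\|\boldsymbol e_v(0)\|$, it satisfies
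$$
\dot r\le-\mu\lambda r+be^{-\beta t} \tag{8}
$$
almost everywhere. (At a zero of $r$ where $\dot r$ exists, $\dot r=0$.) Dropping the first term gives $r\le r(0)+b/\beta$. Hence $\widetilde{\boldsymbol\chi}_p$ is bounded, and $\mu\ge\mu_*$ for some $\mu_*>0$. For $c=\min\{\mu_*\lambda,\beta/2\}$, inequality (8) now gives $\frac{d}{dt}(e^{ct}r)\le be^{-\beta t/2}$. Therefore
$$
\sqrt\lambda\,\|\boldsymbol\phi(t)\|\le r(t)\le\big(r(0)+2b/\beta\big)e^{-ct}.
$$

*3) Speed error:* The map $\boldsymbol S$ is 1-Lipschitz and fixes $v_d\boldsymbol T$. Hence
$$
\big|\|\boldsymbol v\|-v_d\big|\le\|\boldsymbol v-v_d\boldsymbol T\|\le\|\boldsymbol e_v\|+\|\boldsymbol u\|,
$$
and both terms decay exponentially. $\square$

*Remark 2.* In [4, Theorem 2], convergence to the path is stated without a rate. The proof there first establishes boundedness of $\boldsymbol\phi$ by means of a threshold radius and a waiting time, and then applies Young's inequality. Inequality (8) replaces both stages, because $\boldsymbol e_v$ is integrable. As in [4], the sign condition is a hypothesis on the trajectory, and we do not claim that it always holds. $\triangleleft$

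## V. Comparison and Examples

### A. Comparison of the Proofs

Table I compares the two proofs of the main theorem. Both differentiate the same quadratic form. The saving comes after that differentiation, where one bound on $\|\boldsymbol u\|$ does the remaining work.

**Table I.** Steps in the two proofs of the main theorem.

| Step | Proof in [4] | Proof of Theorem 1 |
|---|---|---|
| Decay | Bound $\dot V$ by $\Vert\boldsymbol\phi\Vert^2$, convert back to $V$, apply the comparison lemma | $e^{2\lambda t}V$ is nonincreasing |
| Speed regulation | Final, separate estimate | Read from (2) |
| Global existence | Bound $\dot w$, exclude escape of $w$, then exclude escape of $\boldsymbol x=\boldsymbol f(w)+\boldsymbol\phi$ | Read from the speed estimate |
| Exponent | $\lambda^2/\Lambda$ | $\lambda$ |

### B. Example 1: The Exponent Is Optimal

Let $n\ge2$, let $\boldsymbol b_1,\dots,\boldsymbol b_n$ be the standard basis, and order the coordinates so that $k_1=\lambda$. Take $\boldsymbol f(w)=w\boldsymbol b_2$, $v_d\equiv0$, and $\boldsymbol\xi(0)=(\boldsymbol b_1,0)$. The solution is $\boldsymbol x(t)=e^{-\lambda t}\boldsymbol b_1$, $w(t)=0$. Its path error is $e^{-\lambda t}$ and its speed error is $\lambda e^{-\lambda t}$. Hence no larger exponent in (3) or (4) holds for all admissible data.

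### C. Example 2: The Weights Cannot Be Dropped

One might hope to simplify the proof further by using $\|\boldsymbol\phi\|^2$ in place of $V$. Take
$$
\boldsymbol K=\operatorname{diag}(1,100),\qquad \boldsymbol f(w)=\frac{w}{\sqrt2}[1,-1]^\top,\qquad \boldsymbol\phi(0)=[10,1]^\top .
$$
For any PPS, at $t=0$,
$$
\boldsymbol\phi^\top\dot{\boldsymbol\phi}=-\boldsymbol\phi^\top\boldsymbol u-(\boldsymbol T^\top\boldsymbol\phi)(\boldsymbol T^\top\boldsymbol u)=-200+405>0 .
$$
Thus the Euclidean error can grow even along a straight line, and the prefactor in (3) cannot in general be replaced by one.

### D. Example 3: Regularity Alone Is Not Enough

Take $\boldsymbol f(w)=[\arctan w,0]^\top$, $v_d\equiv1$, and $\boldsymbol\xi(0)=\boldsymbol 0$. Then $\boldsymbol f'$ never vanishes, but the path has finite length. The solution stays on the path and satisfies $\dot w=1+w^2$, so $w(t)=\tan t$ escapes at $t=\pi/2$. The length condition in Corollary 1 therefore cannot simply be omitted.

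## VI. Conclusion

In this paper, we gave a short proof of the main theorem of [4] for $C^2$ paths with derivative bounded away from zero and bounded $C^1$ speed profiles. The robot and the guiding point both move at the prescribed speed up to an error of at most $\|\boldsymbol K\boldsymbol\phi\|$. One decay estimate therefore yields path convergence, speed regulation, and global existence, with an exponent that is optimal for $n\ge2$. Under the additional derivative bounds and the sign condition of [4], the same estimate gives exponential convergence for the saturated second-order controller.
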